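# A Short Proof of Optimal Gate Sizing Under Monotone Coupling-Noise Constraints

Claude

*Autonomous unpublished manuscript*

***Abstract*—Sinha and Zhou showed that iterative sizing from the smallest gates solves the noise-constrained gate-sizing problem optimally. This paper gives a direct proof of their theorem. The noise on a net is assumed to be nondecreasing in the sizes of the coupled drivers, and a gate that has an acceptable size is assumed to have a smallest one. When the problem is feasible, a single implication shows that it has a least solution, that this solution is the least fixpoint of the sizing transformation, and that no order of updates overshoots it. No lattice is constructed and no fixpoint theorem is invoked. For $n$ gates with at most $k$ sizes each, the algorithm finds the optimum or detects infeasibility after at most $n(k-1)$ updates. For continuous sizes, feasible problems are solved in the limit if the noise functions are lower semicontinuous and the update order is fair.**

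***Index Terms*—Coupling noise, gate sizing, least element, least fixpoint.**

## I. Introduction

A switching net disturbs its quiet neighbors through coupling capacitance. A larger driver holds its own net more firmly, but it also injects more noise into the nets around it. Removing one noise violation can therefore create others, and it is not obvious that a sequence of local repairs ends at a good design.

Sizing methods for noise reduction are given by Xiao and Marek-Sadowska [1], Hashimoto *et al.* [2], and Becer *et al.* [3]. Sinha and Zhou [4], continuing their work with Chu [5], prove an optimality guarantee. Their algorithm starts with every gate at its lower bound and repeatedly gives a violated gate its smallest acceptable size. Their main theorem [4, Theorem 4 and Corollaries 4.1–4.3] states that, if the problem is feasible, the vector at which this process ends is the least fixpoint of the sizing transformation and minimizes every nondecreasing cost. The proof reduces the problem to a fixpoint equation, shows that the transformation is monotonic, and builds a complete lattice with an artificial top element. It then draws on the Knaster–Tarski theorem [6] and on chaotic iteration [7].

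Similar results are known in other fields. Tamir [8] proves the existence of least solutions for Z-functions. Yates [9] and Wu and Bertsekas [10] treat continuous and discrete power control, respectively. Bond and Levine [11] solve monotone integer programs by a least action principle. Apt [12] and Garg and Garg [13] analyze iterations of monotonic inflationary maps. The shortest applicable arguments that we know are [13, Theorem 1] and Garg's proof for lattice-linear predicates [14, Theorem 1]. The latter is the closest to ours.

In this paper, the answer is written down first, as the componentwise infimum $M$ of the feasible vectors. We show directly from the noise constraints that resizing a vector below $M$ gives a vector below $M$. Applied to the iterates, this is the familiar invariant used in [14]. Applied to $M$ itself, in the manner of Tarski [6], it gives feasibility and the fixpoint property. Neither idea is new. The simplification lies in obtaining both from one implication, so that the reductions required by the earlier proofs disappear.

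Section II states the problem and Section III contains the proofs. Section IV compares them with earlier ones, and Section V concludes.

## II. Problem Formulation

### A. Circuit Modeling

Let $G$ be a set of $n$ gates. Gate $i$ takes its size from a closed set $L_i\subseteq[l(i),u(i)]$ that contains $l(i)$. This covers both a finite library and the whole interval. A gate-size vector is written $S\triangleq[s(i):i\in G]$, with $s(i)\in L_i$. Vectors are compared componentwise, and $\perp\triangleq[l(i):i\in G]$ is the smallest one.

Let $f_i(x,S)$ be the noise on the fan-out net of gate $i$ when that gate has size $x$ and the other gates have their sizes in $S$. It does not depend on $s(i)$. We assume that enlarging coupled drivers never lowers the noise:

$$S\le Y\ \Rightarrow\ f_i(x,S)\le f_i(x,Y). \tag{1}$$

This is [4, (5)], applied one coordinate at a time. The further assumption [4, (4)], that $f_i$ is nonincreasing in $x$, will not be needed.

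### B. Problem Definition

Given noise bounds $U(i)$ and a nondecreasing cost $C$, the problem is

$$\begin{aligned}\min\quad & C(S)\\ \text{s.t.}\quad & f_i(s(i),S)\le U(i), && \forall i\in G\\ & s(i)\in L_i, && \forall i\in G.\end{aligned} \tag{2}$$

*Definition 1:* A size $x\in L_i$ of gate $i$ is *safe at* $S$ if $f_i(x,S)\le U(i)$. Gate $i$ is *violated* at $S$ if $s(i)$ is not safe at $S$. A vector is *feasible* if no gate is violated at it.

Assumption (1) is used only in the following form:

$$\text{a size that is safe at } Y \text{ is safe at every } S\le Y. \tag{3}$$

## III. Optimal Sizing Under Noise Constraints

### A. Gate-Sizing Transformation

The transformation of [4, (6)] is

$$g_i(S)\triangleq\min\{x\in L_i: x \text{ is safe at } S\}. \tag{4}$$

As in that definition, we assume throughout that the minimum is attained whenever a safe size exists. This is automatic if $L_i$ is finite or $f_i$ is lower semicontinuous. If gate $i$ has no safe size, $g_i(S)$ is undefined.

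When all components are defined, let $\mathcal G(S)\triangleq[g_i(S):i\in G]$. A *fixpoint* is a vector with $\mathcal G(S)=S$. By (4), every fixpoint is feasible.

### B. Iterative Sizing

*Definition 2:* A *run* starts at $S_0=\perp$. Step $t$ chooses any set $A_t\subseteq G$ and puts

$$s_{t+1}(i)=\begin{cases}g_i(S_t), & i\in A_t\\ s_t(i), & i\notin A_t.\end{cases}$$

The run *fails*, and ends, if a chosen gate has no safe size.

Choosing $A_t=G$ gives the successive approximations $\mathcal G^t(\perp)$, and general sets give chaotic iterations. The *sizing algorithm* of [4, Fig. 2] chooses one violated gate at each step, in any order, and stops when none is left. Failure is its answer "no solution," which [4] represents by the top element of the lattice.

### C. Optimality

*Theorem 1:* Suppose that a feasible vector exists, and define $M$ by

$$m(i)\triangleq\inf\{y(i): Y\text{ is feasible}\}.$$

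Then $M$ is feasible and is the least fixpoint of $\mathcal G$. No run fails, and every run satisfies $S_t\le M$ for all $t$. In particular, any feasible vector or fixpoint that a run reaches is $M$.

*Proof:* Since the $L_i$ are closed, $M$ is a gate-size vector. Let $S\le M$. For every feasible $Y$ we have $S\le Y$, so $y(i)$ is safe at $S$ by (3). Thus $g_i(S)$ exists and is at most $y(i)$. Taking the infimum over $Y$ gives

$$S\le M\ \Rightarrow\ \mathcal G(S)\text{ is defined and }\mathcal G(S)\le M. \tag{5}$$

In particular, $\mathcal G(M)\le M$. Each $g_i(M)$ is safe at $M$, hence at $\mathcal G(M)$ by (3). So $\mathcal G(M)$ is feasible. A feasible vector below $M$ must equal $M$, and therefore $\mathcal G(M)=M$. This fixpoint is the least because all fixpoints are feasible.

Finally, $S_0\le M$, and each component of $S_{t+1}$ comes from $S_t$ or from $\mathcal G(S_t)$. By (5) and induction, a run never fails and stays below $M$. ■

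Since $M$ is feasible and lies below every feasible vector, two corollaries follow at once.

*Corollary 1.1:* If (2) is feasible, $M$ solves it for every nondecreasing cost simultaneously. This includes each individual gate size and every nonnegatively weighted sum of sizes.

*Corollary 1.2:* If timing budgets are encoded in the size bounds and the resulting problem is feasible, $M$ is optimal among the vectors that meet both the noise constraints and those budgets.

### D. Termination and Convergence

*Theorem 2:* Every run is nondecreasing. If each $L_i$ has at most $k$ elements, the sizing algorithm ends after at most $n(k-1)$ completed updates, whatever their order. It returns $M$ if (2) is feasible, and fails otherwise.

*Proof:* Assume $S_0\le\dots\le S_t$, and let step $t$ resize gate $i$. The old size is either $l(i)$ or the smallest size safe at some $S_r$ with $r<t$. The new size is safe at $S_t$, hence at every such $S_r$ by (3). In both cases, it is at least the old size. Thus $S_t\le S_{t+1}$.

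Updating a violated gate changes its size, so this happens at most $k-1$ times per gate. The algorithm therefore reaches a feasible vector or fails. By Theorem 1, that vector can only be $M$, and failure occurs only if (2) is infeasible. ■

It remains to consider runs that do not stop. Call an infinite run *fair* if each gate is, at infinitely many steps, either chosen or not violated. Successive approximation is fair. So are the list traversal of [4], which examines every gate in each pass, and its queue traversal, which keeps all violated gates in a first-in first-out queue.

*Theorem 3:* Suppose that each $f_i$ is lower semicontinuous in $(x,S)$. If a run is infinite and fair, then (2) is feasible and the run converges to $M$.

*Proof:* The run is bounded and nondecreasing, so it converges to a gate-size vector $S_\infty$. Whenever gate $i$ is chosen or is not violated at step $t$, we have

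$$f_i(s_{t+1}(i),S_t)\le U(i).$$

Passing to the limit along these steps gives $f_i(s_\infty(i),S_\infty)\le U(i)$. Thus $S_\infty$ is feasible. Theorem 1 gives $S_\infty\le M$, and hence $S_\infty=M$. ■

On finite libraries, every $f_i$ is continuous and every convergent sequence is eventually constant. A fair chaotic iteration that does not fail therefore reaches $M$ in finitely many steps, with no added hypothesis. This is the case for which [4] establishes termination. For real variables, lower semicontinuity plays a similar role in the work of Cuninghame-Green and Zimmermann [15].

### E. Limits of Continuous Sizing

Two examples explain the form of Theorem 3. Take two coupled gates with $L_i=[1,3]$ and $U(i)=2$. Let the noise on a gate of size $x$ be $\varphi(y)/x$, where $y$ is the size of the other gate.

1) *Convergence need not be finite:* For $\varphi(y)=2+y$, both components of $\mathcal G^t(\perp)$ equal $2-2^{-t}$. The optimum $M=(2,2)$ is never reached.

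2) *Semicontinuity cannot simply be omitted:* Change $\varphi(y)$ to $5$ for $y\ge2$. The minima in (4) are still attained, and the iterates are the same. Their limit $(2,2)$ is now infeasible, although $(2.5,2.5)$ is feasible.

Both examples satisfy both monotonicity assumptions of [4], and Theorem 1 applies to both.

## IV. Comparison With Earlier Proofs

### A. The Original Proof

Table I shows where each part of the guarantee in [4] is obtained. No external result is used in Section III beyond elementary facts about real numbers.

TABLE I
CORRESPONDENCE WITH [4]

| Item in [4] | In this paper |
|---|---|
| Some optimum is a fixpoint (Theorem 1) | Theorem 1, Corollary 1.1 |
| The componentwise minimum of the fixpoints is a fixpoint (Theorem 4) | Theorem 1, for any number of fixpoints |
| The fixpoint reached from $\perp$ is least and optimal (Corollaries 4.1–4.3) | Theorem 1, Corollaries 1.1 and 1.2 |
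| Independence of the update order, and the bound $nk$ | Theorems 1–3 |
| Monotonicity of $\mathcal G$ (Theorem 2) | Not used for optimality; Theorem 2 needs only a direct comparison of two iterates |
| Lattice construction, Knaster–Tarski theorem (Theorem 3), and chaotic-iteration lemma (Lemma 1) | Not used |
| Monotonicity of noise in the net's own driver | Not assumed |

The Lagrangian relaxation algorithm of [4] for explicit timing constraints is a separate contribution. It carries no general optimality guarantee there, and none is claimed here.

### B. General-Purpose Proofs

The proof of [13, Theorem 1] is brief, but it concerns monotonic inflationary self-maps of a finite lattice. Applying it to (2) takes four further steps:

1) Adjoin a failure element, so that the updates are defined everywhere.
2) Prove that the updates are monotonic.
3) Make them inflationary, since (4) shrinks an oversized gate, and check that the runs are unchanged.
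4) Relate the common fixpoints of the modified maps to the feasible vectors and to the fixpoints of $\mathcal G$.

The proof of Theorem 1 needs none of these steps, and it does not require finiteness.

Garg [14, Theorem 1] works with forbidden states and lattice-linear predicates, and his invariant is equivalent to $S_t\le M$. For the narrower statement that the algorithm returns the least feasible vector of a finite library, our argument is essentially his with those notions removed. The saving is in the full theorem. His proof obtains the least solution from termination, which it secures by requiring every advance to be at least a fixed $\delta>0$. The first example of Section III-E has no such $\delta$. On that route, existence for continuous sizes and the least-fixpoint property call for additional arguments. Here both come from putting $S=M$ in (5), which the algorithm needs in any case.

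## V. Conclusion

The optimality theorem of Sinha and Zhou follows from one property: a safe size remains safe when the other gates shrink. For a feasible problem in which the minima (4) are attained, this property keeps every update below the infimum of the feasible vectors and makes that infimum the least fixpoint. Counting size changes then settles finite libraries. One passage to the limit settles continuous sizes, under lower semicontinuous noise and a fair update order.
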